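# WRFMR Revisited: A Short Stability Proof for the Continuous-Time Model in Cooperative Repeated Games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The weighted relative frequency of obtaining the maximal reward (WRFMR) is a multi-agent reinforcement learning algorithm due to Liu, Zhang, and Wang. Their main theorem concerns its continuous-time model with a weight parameter $0\le\beta<1/2$. It states that every optimal joint action of a cooperative repeated game is asymptotically stable, provided that no two optimal joint actions share a component action. We prove this theorem with one differential inequality: once an optimal joint action has probability greater than $1/(2(1-\beta))$, no agent decreases the probability of its component, and convergence is exponential. The proof needs no Jacobian matrix, change of variables, or stability theorem, and it does not discard the non-optimal actions. For the same model, the argument also shows which optimal joint actions are asymptotically stable when component actions may be shared.

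**INDEX TERMS** Multi-agent reinforcement learning, repeated game, asymptotic stability, replicator dynamics.

## I. INTRODUCTION

In multi-agent reinforcement learning (MARL), several agents adapt to one another through the rewards they receive. An independent learner evaluates only its own actions, which keeps its memory small but makes coordination harder [2]. If a cooperative game has several optimal joint actions, different agents may aim at different ones. It is therefore important to know whether a team that is close to one of them will settle on it.

Liu, Zhang, and Wang [1, Theorem 1] answer this question for the differential equations that model their WRFMR algorithm. They remove the actions that cannot earn the maximal reward, eliminate one probability per agent, and linearize the resulting rational system.

This article gives a direct proof. Normalizing the frequencies of the maximal reward can only enlarge them. So the relative frequency that reinforces each component of an optimal joint action is at least the probability $w$ of that joint action. When $w$ is large, every factor of $w$ is pushed upward, and hence $w$ stays large.

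Three results follow, all for the continuous-time model with $0\le\beta<1/2$. First, we obtain the theorem of [1] under its original hypothesis, on the whole strategy space and with an explicit rate. Second, under that hypothesis, we find a ball of attraction whose radius does not depend on the numbers of agents and actions. Third, without that hypothesis, we show that an optimal joint action is asymptotically stable exactly when no single agent can change its action and keep the maximal reward. Like the theorem of [1], these results are local and do not concern the sampled algorithm.

Section II discusses earlier stability proofs. Section III fixes the terminology. Section IV states the model and proves the results. Section V concludes.

## II. PREVIOUS WORK

Two lines of work are relevant: the analysis of frequency-based learners, and the stability theory of replicator dynamics.

In the first line, FMRQ [3] updates strategies with the frequency of the maximal reward and is analyzed in particular repeated games. The analysis of WRFMR [1] allows any finite numbers of agents and actions. We know of no other published proof for this model.

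In the second line, it is classical that strict equilibria are asymptotically stable under replicator dynamics [4], [5]. For multilinear payoffs, no other pure profile has this property [6]. The standard proofs use linearization or a Lyapunov function, and the function $-\log w$ is the familiar relative entropy. Mertikopoulos and Sandholm [7] and Cohen, Héliou, and Mertikopoulos [8] instead show that differences of scores grow linearly. Hirota [9] constructs explicit invariant regions with exponential bounds for multilinear payoffs, including a rectangle in the probabilities of the target actions in one example. That work is the closest to our explicit estimates.

The WRFMR model is a replicator equation with rational payoffs, and these standard local arguments can be adapted to it. The principle that an action with a payoff advantage gains probability is taken from that literature. What is specific to this article is the bound (7) below. It expresses the advantage through the very probabilities that the advantage increases, so no auxiliary neighborhood or coordinates have to be constructed. Table 1 compares the routes. None of the cited results is used in our proofs.

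**TABLE 1.** Routes to the stability theorem.

| Route | Steps |
|---|---|
| Linearization [1] | Discard actions, eliminate $n$ variables, compute an $n(m-1)\times n(m-1)$ Jacobian, and apply the linearization theorem. |
| Score differences, adapted from [7], [8] | Choose a neighborhood by continuity, pass to score differences, fit an invariant set inside the neighborhood, and convert back to probabilities. |
| This article | Bound $\dot p_{i1}$ from below and integrate. |

## III. PRELIMINARIES

### A. REPEATED GAMES

There are $n\ge2$ agents, and agent $i$ has a finite action set $A_i$. All agents receive the same reward, which is determined by the joint action. A joint action is *optimal* if it maximizes this reward.

The agents randomize independently, and $p_{ij}$ denotes the probability that agent $i$ plays action $j$. The joint strategy $p=(p_{ij})$ lies in a product of simplices $X$. A joint action is identified with the vertex of $X$ at which it is played with probability one.

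### B. STABILITY

A critical point $p^*$ of a differential equation on $X$ is *asymptotically stable* if solutions in $X$ that start sufficiently near $p^*$ stay in any prescribed neighborhood of $p^*$ and converge to it. We use the maximum norm. If $p^*$ is the vertex $(1,\dots,1)$, at which every agent plays its first action, then

$$\|p-p^*\|=\max_i\,(1-p_{i1}). \tag{1}$$

## IV. STABILITY OF THE WRFMR MODEL

### A. FORMULATION OF THE MODEL

Let $f_{ij}$ be the probability of the maximal reward when agent $i$ plays $j$ and the others follow $p$. The relative frequency $u_{ij}$ and the reinforcement $g_{ij}$ are

$$u_{ij}=\frac{f_{ij}}{\sum_h f_{ih}},\qquad g_{ij}=(1-\beta)u_{ij}-\beta p_{ij}, \tag{2}$$

where $0\le\beta<1/2$. With learning rate $\alpha>0$ and temperature $T>0$, the continuous-time learning rule of [1] is

$$\dot Q_{ij}=\alpha g_{ij},\qquad p_{ij}=\frac{e^{Q_{ij}/T}}{\sum_h e^{Q_{ih}/T}}. \tag{3}$$

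Put $\kappa=\alpha/T$. Since $\frac{d}{dt}\log p_{ij}=\kappa\,(g_{ij}-\sum_h p_{ih}g_{ih})$, the strategies obey

$$\dot p_{ij}=\kappa\,p_{ij}\sum_{h\ne j}p_{ih}\,(g_{ij}-g_{ih}). \tag{4}$$

We call (4) the *WRFMR model*. Its right side is smooth wherever some optimal joint action has positive probability, because the denominators in (2) are then positive. The flow preserves the sums $\sum_j p_{ij}$ and keeps zero probabilities at zero, so $X$ and its faces are invariant. Every optimal joint action is a critical point, since $p_{ij}p_{ih}=0$ for $h\ne j$ at a vertex.

The hypothesis of [1] is that the component actions of the $m$ optimal joint actions are *unique*: no action of any agent occurs in two of them. We can then number the actions so that the optimal joint actions are $(j,\dots,j)$ for $j=1,\dots,m$, with any chosen one first. In this numbering,

$$f_{ij}=\prod_{k\ne i}p_{kj}\quad(j\le m),\qquad f_{ij}=0\quad(j>m). \tag{5}$$

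The system analyzed in [1, Eq. (8)] is the restriction of (4) to the invariant face on which $p_{ij}=0$ for all $j>m$. Stability in $X$ therefore includes the stability asserted there.

### B. ANALYSIS OF THE MODEL

***Theorem 1:*** Consider the WRFMR model with $0\le\beta<1/2$ in a cooperative repeated game with $n\ge2$ agents and $m\ge2$ optimal joint actions whose component actions are unique. Then every optimal joint action $p^*$ is an asymptotically stable critical point. More precisely, if this joint action initially has probability $w_0>1/(2(1-\beta))$, then for all $t\ge0$,

$$\|p(t)-p^*\|\le e^{-ct}\,\|p(0)-p^*\|,\qquad c=\kappa w_0\bigl(2(1-\beta)w_0-1\bigr)>0. \tag{6}$$

*Proof:* Let the joint action be $(1,\dots,1)$, and let $w=\prod_k p_{k1}$ be its probability. By (5), $f_{i1},\dots,f_{im}$ are probabilities of disjoint events, so their sum is at most one. Hence

$$u_{i1}\ge f_{i1}\ge w. \tag{7}$$

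For $h\ne1$ it follows that $u_{ih}\le1-w$, and so

$$g_{i1}-g_{ih}\ge(1-\beta)(2w-1)-\beta=2(1-\beta)w-1=:\delta(w).$$

Substitution in (4) gives

$$\dot p_{i1}\ge\kappa\,\delta(w)\,p_{i1}(1-p_{i1}). \tag{8}$$

Thus, as long as $\delta(w)>0$, no factor of $w$ decreases, and the solution stays in the compact set $\{w\ge w_0\}$. Since $\delta(w)\ge\delta(w_0)>0$ on that set, this persists for all $t\ge0$.

Using $p_{i1}\ge w\ge w_0$ in (8), we get $\frac{d}{dt}(1-p_{i1})\le-c\,(1-p_{i1})$. Integration and (1) give (6). Finally, $\delta(1)=1-2\beta>0$, so (6) holds for every initial point in a neighborhood of $p^*$. This proves asymptotic stability. ∎

As $w_0\to1$, the rate $c$ tends to $\alpha(1-2\beta)/T$. This agrees with the eigenvalue $(2\beta-1)/T$ found in [1], where the factor $\alpha$ is omitted.

### C. TWO CONSEQUENCES OF THE ARGUMENT

The proof of Theorem 1 is complete. Replacing (7) by other lower bounds gives two further results.

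***Corollary 1:*** Under the hypotheses of Theorem 1, suppose that every agent initially plays its component of $p^*$ with probability at least $x_0>1/(2(1-\beta))$. Then (6) holds with $x_0$ in place of $w_0$.

*Proof:* Let $x=\min_k p_{k1}$. If $x\ge1/2$, then $p_{lj}/p_{l1}\le1$ for all $l$ and $j$. For any $k\ne i$, (5) therefore gives $f_{ij}/f_{i1}\le p_{kj}/p_{k1}$. Summing over $j$ yields $1/u_{i1}\le1/p_{k1}$, so $u_{i1}\ge x$.

Use this bound in place of (7). The rest of the proof of Theorem 1 applies with $x$ in place of $w$, because $\delta(x)>0$ implies $x>1/2$, the minimum $x$ is nondecreasing in each $p_{k1}$, and $p_{i1}\ge x$. ∎

For the value $\beta=0.1$ used in the repeated-game experiments of [1], the threshold is $5/9$, whatever the size of the game. For $\beta=0$, the threshold $1/2$ cannot be lowered, because the joint strategy with $p_{i1}=p_{i2}=1/2$ for all $i$ is a critical point.

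The next result drops the uniqueness hypothesis. It is the counterpart, for this model, of the characterization of strict equilibria in [6].

***Theorem 2:*** Consider the WRFMR model with $0\le\beta<1/2$ in any finite cooperative repeated game with $n\ge2$ agents. An optimal joint action is asymptotically stable in $X$ if and only if no other optimal joint action differs from it in exactly one component.

*Proof:* Let the joint action be $(1,\dots,1)$, let $w$ be its probability, and put $M=\max_i|A_i|$.

Suppose that no other optimal joint action differs from it in exactly one component. Then an action $h\ne1$ of agent $i$ misses the maximal reward whenever all the other agents play $1$. Hence $f_{ih}\le1-w$, while $f_{i1}\ge w$. Therefore

$$u_{i1}\ge\varphi(w):=\frac{w}{w+M(1-w)}.$$

The derivation of (8) now applies with $\delta(w)=2(1-\beta)\varphi(w)-1$. This function is continuous and increasing, with $\delta(0)<0<\delta(1)$. The remainder of the proof of Theorem 1 applies with $c=\kappa w_0\delta(w_0)$ and gives asymptotic stability.

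Conversely, suppose that the joint action remains optimal when agent $i$ alone switches to action $2$. Consider the invariant edge of $X$ on which the other agents play $1$, and agent $i$ plays $1$ and $2$ with probabilities $y$ and $1-y$. On this edge $f_{i1}=f_{i2}=1$, so $u_{i1}=u_{i2}$, and (4) becomes

$$\dot y=-\kappa\beta\,y(1-y)(2y-1).$$

A solution with $1/2<y(0)<1$ stays in $[1/2,\,y(0)]$ and cannot converge to $1$. Such initial points lie arbitrarily close to the given joint action, which is therefore not asymptotically stable. ∎

## V. CONCLUSION

The stability theorem for the continuous-time WRFMR model follows from the single inequality (8). When component actions are unique and $0\le\beta<1/2$, this inequality gives an invariant neighborhood of each optimal joint action and an exponential rate at the same time. With a different lower bound on the relative frequency, the same reasoning covers optimal joint actions that share components, provided that no unilateral change preserves optimality, and this condition is necessary. Convergence from arbitrary initial strategies and the effect of sampling errors are not addressed here.
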